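# The Price of Adaptivity on a Single Hidden Domain in Active Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that pays for labels should predict well on every kind of input it meets, including rare kinds. Chen, Luo, Ma and Zhang achieved this for linear regression against an oblivious adversary. On any $n$ rounds whose examples span $k$ of the $d$ dimensions, their algorithm makes $\tilde O(\sqrt{\alpha kn})$ queries and has regret $\tilde O(k+\sqrt{kn/\alpha})$, where $\alpha$ is a tradeoff parameter. Against an adaptive adversary their analysis loses a factor of $d$. We prove that no learner retains the oblivious guarantee, and we determine what replaces it up to logarithmic factors. At the same label cost, the optimal regret gains an additive term $(kdn/\alpha)^{1/3}$. If the adversary also sees which labels were requested, the added term is $\sqrt{dn/\alpha}$. The worst-case price of adaptivity is therefore $\tilde\Theta(d^{1/3})$ in the first model and $\tilde\Theta(d^{1/2})$ in the second.

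## 1 Introduction

A data stream usually mixes several populations, and low total error can conceal poor predictions on a small one. The risk grows when labels are scarce, because a short-lived population may pass before any of its labels is inspected.

Chen et al. (2021) model such populations as *hidden domains*: subsequences of the stream whose examples lie in low-dimensional subspaces. Their algorithm QuFUR has a strong local property. On every subsequence, its label cost and regret are as good as if that subsequence were the whole stream. The ambient dimension $d$ plays no role.

This property is proved for oblivious adversaries. When examples may depend on the past, their analysis loses a factor of $d$ on each domain, and hence in the total. They conjectured that the extra factor in the total reflects a real difficulty of adaptive adversaries.

We ask how much of the local property survives adaptivity. Consider learners that spend at most $\sqrt{\alpha kn}$ labels in expectation on every domain of dimension $k$ and length $n$. The table gives the best regret they can guarantee on such a domain within a sufficiently long stream. It omits logarithmic factors and the trivial cap at $n$.

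| Adversary | Chen et al. (2021) | Optimal regret |
|---|---|---|
| Oblivious | $k+\sqrt{kn/\alpha}$ | the same |
| Adaptive | $d\,(k+\sqrt{kn/\alpha})$ | $k+\sqrt{kn/\alpha}+(kdn/\alpha)^{1/3}$ (Corollary 1) |
| Adaptive, sees the queries | not considered | $k+\sqrt{dn/\alpha}$ (Corollary 2) |

So on individual domains a polynomial loss is unavoidable, but its worst-case exponent in their model is $1/3$. That loss disappears on long domains. Against an adversary that sees the queries, the loss persists however long the domain is.

For a concrete case, take $T=d^2$ rounds and about $d^{5/3}$ labels, and suppose one example is repeated $d^{1/3}$ times in a row. On an oblivious stream, QuFUR has regret $\tilde O(1)$ over the entire run of repeats. We show that one adaptive choice forces any learner to have constant expected error *per repeat* (Theorem 2).

The construction rests on a property of Gaussian posteriors. After whitening, the learner's estimation error points in a uniformly random direction that is independent of everything the learner has seen. An adversary can show this direction among many random ones. Only labels reveal the difference, and the budget does not allow every direction to be checked.

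Our lower bounds concern regret on one domain. They do not imply a gap for the regret summed over all domains.

## 2 Related works

**Active online learning.** Label-efficient prediction (Cesa-Bianchi et al., 2005) and selective sampling (Cesa-Bianchi et al., 2009; Sekhari et al., 2023) bound regret and queries over the whole stream. The subsequence guarantee studied here is due to Chen et al. (2021). Their lower bound uses an oblivious adversary, so it cannot separate the rows of the table.

**Regression with adaptive designs.** Confidence intervals under adaptive designs carry a factor $\sqrt d$ (Abbasi-Yadkori et al., 2011). Khamaru et al. (2021) and Lattimore (2023) prove lower bounds for this factor, and Lin et al. (2023) reduce it under partial adaptivity. These results concern the error of one estimate. They do not by themselves force regret, since a learner that sees all labels has regret $\tilde O(k)$ on every domain (Section 3.2).

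The construction closest to ours is that of Jin (2026) for linear bandits with adaptive action sets. It also exploits the learner's estimation error through an action that looks like all the others. We hide a time interval, and the scarce resource is the label budget.

**Guarantees for subgroups.** Sleeping experts (Freund et al., 1997) give regret bounds on many subsequences at once (Blum and Lykouris, 2020). Bergam et al. (2026) prove a logarithmic price for multi-group guarantees in transductive learning. Our prediction rule is a sleeping-experts method in which experts announce intervals. Indexing experts by their correction times follows Ben-David et al. (2009), and the potential in Lemma 2 follows Dani et al. (2008).

**Sampling and adaptive data analysis.** Our sampling rule draws on online leverage scores (Cohen et al., 2016), root-leverage probabilities (Ma et al., 2020), and levels in the style of Auer (2002). To keep the sample hidden we use dyadic windows (Dwork et al., 2010), lazy corrections (Hardt and Rothblum, 2010), and a union bound over short transcripts (Dwork et al., 2015). Gribelyuk et al. (2026a,b) use related recursive corrections for robust streaming. Lemma 5 is a tool of this kind. We prove it in full but do not count it as a contribution.

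## 3 Setup and Preliminaries

### 3.1 Setup

**Protocol.** The learner knows $T$, $d$ and $C\ge1$. The adversary fixes $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le C$. In round $t=1,\dots,T$:

1. The adversary shows $x_t$ with $\|x_t\|\le1$ and $f_t:=\langle x_t,\theta^*\rangle\in[-1,1]$.
2. The learner predicts $\hat y_t\in[-1,1]$.
3. The learner chooses $q_t\in\{0,1\}$, and sees $y_t=f_t+\xi_t$ if $q_t=1$.

The noises are independent of each other and of both players' random seeds, and satisfy $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$. Put $r_t=(\hat y_t-f_t)^2$. For $I\subseteq[T]$ write
$$R_I=\sum_{t\in I}r_t,\qquad Q_I=\sum_{t\in I}q_t,\qquad d_I=\dim\operatorname{span}\{x_t:t\in I\}.$$

**Three adversaries.** An *oblivious* adversary fixes all examples in advance. An *adaptive* adversary chooses $x_t$ from the earlier examples, predictions and noises. A *query-aware* adversary also sees $q_1,\dots,q_{t-1}$.

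The adaptive adversary is the one defined by Chen et al. Their history records a predictor $\hat f_t$ that the learner selects after seeing $x_t$. For our algorithms this is the constant function $\hat y_t$. The adversaries in our lower bounds ignore the predictions.

**Domains and label cost.** A *$(k,n)$-domain* is a possibly random set $I$ that always satisfies $d_I\le k$ and $|I|\le n$, and for which the adversary knows whether $t\in I$ once it has chosen $x_t$. A learner is *$\alpha$-frugal* against a class of adversaries if, against each of them,
$$\mathbb E Q_I\le\sqrt{\alpha kn}\quad\text{for all }k,n\text{ and all }(k,n)\text{-domains }I.$$
Define
$$\mathcal R_{\rm ad}(k,n,\alpha)=\inf_{\alpha\text{-frugal learners}}\ \ \sup_{\text{adaptive adversaries}}\ \ \sup_{(k,n)\text{-domains }I}\mathbb E R_I .$$
Define $\mathcal R_{\rm qa}$ in the same way for query-aware adversaries.

**Notation.** The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $T,d,C,1/\delta$. These factors never depend on $\alpha$. We write $a\pm b$ for $[a-b,a+b]$. The map $\operatorname{int}(u)$ rounds toward zero, so
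$$|u-\operatorname{int}(u)|<1,\qquad u\operatorname{int}(u)\ge\operatorname{int}(u)^2\ge|\operatorname{int}(u)|.$$
Our algorithms answer $x_t=0$ with $0$ and no query, and such rounds are omitted from all sums.

### 3.2 Baselines

**Weighted ridge regression.** A *reference* is a sequence of weights $\omega_t\in[0,1]$, each chosen by the learner before $\xi_t$ is revealed. It defines
$$A_t=C^{-2}\mathrm{Id}+\sum_{s<t}\omega_sx_sx_s^\top,\qquad \ell_t=x_t^\top A_t^{-1}x_t,\qquad \bar z_t=x_t^\top A_t^{-1}\sum_{s<t}\omega_sy_sx_s.$$
The learner may lack the labels needed to compute the ridge prediction $\bar z_t$. With $\kappa=2\ln(1+C^2T)$, every $I\subseteq[T]$ satisfies
$$\sum_{t\in I}\min\{1,\omega_t\ell_t\}\le\kappa d_I. \tag{1}$$
This is the elliptical potential bound on a subsequence, as used by Chen et al. To see it, delete the rounds outside $I$, which can only increase $\ell_t$. Then use $\min\{1,u\}\le2\ln(1+u)$ and telescope the log-determinant.

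**Few labels and an oblivious adversary.** QuFUR takes $\omega_t=q_t$, queries with probability $\min\{1,\alpha,\alpha\ell_t\}$, and predicts $\bar z_t$ clipped to $[-1,1]$. This gives the first row of the table.

**All labels and an adaptive adversary.** If every label is revealed, Lemma 3(a) gives $R_I=\tilde O(d_I)$ for all $I$. The gaps in the table therefore require both adaptivity and a shortage of labels.

## 4 Regret on a single domain: algorithm, analysis, and matching lower bound

Section 4.1 gives the upper bound for adaptive adversaries. Section 4.2 shows that it cannot be improved.

### 4.1 Main algorithm

The algorithm uses a hidden subsample to reproduce the predictions of ridge regressions that have many more labels than it does. It then checks those predictions against a second subsample.

Let $j_*=\lceil\log_2T\rceil$ and $\mu_j=2^{-j}\min\{1,\alpha\}$. There are $j_*$ references, distinguished by a superscript $j\in[j_*]$.

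> **Algorithm 1.** In round $t$:
>
> 1. Let the *level* $j_t$ be the largest $j\in[j_*]$ with $\ell_t^j\le\mu_j^2/\alpha$, or $0$ if there is none. Set $p_t=\mu_{j_t}$.
> 2. If $j_t\ge1$, compute an estimate $z_t$ of $\bar z_t^{j_t}$ as in Lemma 6.
> 3. Predict by the rule of Lemma 3.
> 4. Toss $O(\log^3T)$ independent coins of bias $p_t$, one for step 3 and the rest for step 2. Query if any coin lands heads. Each component uses only the labels that its own coins requested.
> 5. Set $\omega_t^j=\min\{1,p_t/\ell_t^j\}$ for $j\ge j_t$, and $\omega_t^j=0$ for $j<j_t$.

**Theorem 1.** *For every $\alpha>0$ and every adaptive adversary, Algorithm 1 satisfies the following.*

1. *Every $(k,n)$-domain $I$ has $\mathbb EQ_I=\tilde O(\sqrt{\alpha kn})$.*
2. *With probability $1-\delta$, simultaneously for all $I\subseteq[T]$,*
$$R_I=\tilde O\Big(d_I+\sqrt{d_I|I|/\alpha}+(d\,d_I|I|/\alpha)^{1/3}\Big).$$

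The proof is in Appendix A.2.

**Source of the cube root.** The rounds not covered by the first two terms obey two inequalities:
$$\sum_{t\in I}p_tr_t=\tilde O(d_I),\qquad \sum_t r_t^2/p_t=\tilde O(d/\alpha).$$
The first says that sampled errors inside a subspace are soon repaired. The second says that the largest errors of ridge regression can be repaired by few corrections. Together they bound $\sum r_t^{3/2}$ over these rounds of $I$.

**Comparison with the factor $d$.** The third term is at most $(d/d_I)^{1/3}$ times the sum of the first two. It is dominated by the second once $|I|\ge\alpha d^2/d_I$.

**Running time.** The prediction rule keeps exponentially many weights, so the upper bounds in this paper are information-theoretic. The lower bounds hold regardless of running time.

### 4.2 Lower bound

Below, $c>0$ is an absolute constant, and a fraction with denominator zero is infinite.

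**Theorem 2.** *Let $1\le k\le\min\{n,d\}$, $n\le T$, $C\ge\sqrt k$ and $B>0$. Suppose a learner makes at most $B$ queries in expectation against every adaptive adversary. Then there are an adaptive adversary with standard Gaussian noise and a nonrandom $(k,n)$-domain $I$ such that*
$$\mathbb ER_I\ge c\min\Big\{n,\ \frac{kT}{B},\ \frac{nd^2}{k(T-n)}\Big\}.$$

The proof is in Appendix B.1. The domain is a union of $k$ intervals, each repeating one example, and all examples outside it are fixed in advance. The example in the introduction is the case $k=1$, $n=d^{1/3}$, $T=d^2$, $B=d^{5/3}$.

Optimizing the length of the hard stream matches Theorem 1.

**Corollary 1.** *If $1\le k\le\min\{n,d\}$, $C\ge\sqrt k$ and $T\ge nd^2/k^2$, then for all $\alpha>0$,*
$$\mathcal R_{\rm ad}(k,n,\alpha)=\tilde\Theta\Big(\min\big\{n,\ k+\sqrt{kn/\alpha}+(kdn/\alpha)^{1/3}\big\}\Big).$$

The lower bound loses no logarithmic factor and allows the learner to know $k$ and $n$. Algorithm 1 knows neither. The ratio to the oblivious rate reaches order $(d/k)^{1/3}$ when $n=\alpha k$ and $\alpha\ge(d/k)^{1/3}$.

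## 5 Extension to adversaries that see the queries

The party supplying examples may also supply the labels, in which case it knows which ones were requested. The optimal rate is then attained by QuFUR's own queries together with our prediction rule.

**Theorem 3.** *Query as in QuFUR and predict by the rule of Lemma 3. For every $\alpha>0$ and every query-aware adversary:*

1. *Every $(k,n)$-domain $I$ has $\mathbb EQ_I\le\sqrt{\kappa\alpha kn}$.*
2. *With probability $1-\delta$, all $I\subseteq[T]$ satisfy $R_I=\tilde O\big(d_I+\sqrt{d|I|/\alpha}\big)$.*

**Theorem 4.** *Theorem 2 holds with "adaptive" replaced by "query-aware" throughout, and with the conclusion*
$$\mathbb ER_I\ge c\min\Big\{n,\ \frac{kT}{B},\ \frac{nd^2}{kB}\Big\}.$$

The denominator changes because the adversary can now compute the learner's actual posterior. In Theorem 2 it uses the posterior given all past labels.

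**Corollary 2.** *Under the hypotheses of Corollary 1,*
$$\mathcal R_{\rm qa}(k,n,\alpha)=\tilde\Theta\Big(\min\big\{n,\ k+\sqrt{dn/\alpha}\big\}\Big).$$

In particular, a long one-dimensional domain has the same optimal regret rate as a full-dimensional domain of equal length.

## 6 Conclusion

The subsequence guarantee of QuFUR cannot be extended to adaptive adversaries without a polynomial dependence on the ambient dimension. We determined that dependence for all domain dimensions, domain lengths and label costs. The two rates also show the value of keeping label requests private: on long domains it saves a factor $\sqrt{d/k}$. Whether either rate can be attained in polynomial time remains open.

## A Proofs for upper bounds

Assume $T\ge2$. A quantity in round $t$ is *predictable* if the learner can compute it after seeing $x_t$ and before tossing that round's coins. Put $Y=1+\sqrt{2\ln(2T/\delta)}$. With probability $1-\delta$, all $|\xi_t|$ and $|y_t|$ are at most $Y$.

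The failure probabilities below sum to $\tilde O(T\delta)$. Rescaling $\delta$ gives the stated theorems.

### A.1 The prediction rule

In this subsection $p_t$ is predictable, and $y_t$ is available when a fresh coin $q'_t\sim\mathrm{Bernoulli}(p_t)$ equals one.

Consider finitely many experts $e$ with priors $\pi^e>0$, where $\sum_e\pi^e\le1$. In each round, every expert announces a predictable nonempty closed interval $K_t^e\subseteq[-1,1]$. An expert is *valid* if $f_t\in K_t^e$ for all $t$.

**Lemma 1.** *There are predictable $a_t\in[-1,1]$ such that, with probability $1-2\delta$, every valid expert satisfies*
$$\sum_tp_t\operatorname{dist}(a_t,K_t^e)^2\le66\ln\frac1{\pi^e\delta}.$$

*Proof.* Start with weights $\pi_1^e=\pi^e$. Let $a_t\in[-1,1]$ be a minimizer over $\mathbb R$ of $\sum_e\pi_t^e\operatorname{dist}(a,K_t^e)^2$. Let $a_t+u_t^e$ be the point of $K_t^e$ nearest to $a_t$. The first-order condition is $\sum_e\pi_t^eu_t^e=0$. Update by
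$$\pi_{t+1}^e=\pi_t^e\exp(X_t^e/10),\qquad X_t^e=q'_t\big(u_t^e(y_t-a_t)-(u_t^e)^2/2\big).$$

Write $u=u_t^e$ and $g=f_t-a_t$, so that $|u|,|g|\le2$. Since $e^{v-v^2}\le1+v$ for $v\ge-1/2$,
$$\mathbb E_{\xi_t}\exp\frac{ug+u\xi_t-u^2/2}{10}\le\exp\Big(\frac{ug}{10}-\frac{9u^2}{200}\Big)\le1+\frac{ug}{10}.$$
By the first-order condition, the total weight is a supermartingale. Markov's inequality gives, with probability $1-\delta$,
$$\sum_tX_t^e\le10\ln\frac1{\pi^e\delta}\qquad\text{for all }e.$$

Next let $\tilde X_t^e=q'_t(u\xi_t+u^2/2)$. Conditionally on the past and $x_t$,
$$\mathbb E\exp(-\tilde X_t^e/2)\le1-p_t+p_te^{-u^2/8}\le\exp(-p_tu^2/11).$$
Markov's inequality and a union bound give, with probability $1-\delta$,
$$\frac1{11}\sum_tp_t(u_t^e)^2\le\frac12\sum_t\tilde X_t^e+\ln\frac1{\pi^e\delta}\qquad\text{for all }e.$$
A valid expert has $ug\ge u^2$, and hence $\tilde X_t^e\le X_t^e$. Combining the two bounds proves the lemma. ∎

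We now show that a few corrections remove all large errors of a reference. For $\tau>0$ and $b\in\mathbb Z^T$, define
$$o_t(\tau,b)=x_t^\top A_t^{-1}\sum_{s\le t}b_s\sqrt{\tau/\ell_s}\,x_s.$$
This offset is predictable and needs no labels. Put $\beta=1+2\ln(1/\delta)+\kappa dY^2=\tilde O(d)$.

**Lemma 2.** *Fix a reference and $\tau>0$. With probability $1-2\delta$, there is $b\in\mathbb Z^T$ with $\|b\|_1\le\beta/\tau$ such that*
$$|\bar z_t+o_t(\tau,b)-f_t|\le\sqrt{\tau\ell_t}\qquad\text{for all }t.$$

*Proof.* Define recursively
$$\theta_t=A_t^{-1}\sum_{s<t}\big(\omega_sy_s+b_s\sqrt{\tau/\ell_s}\big)x_s,\qquad b_t=\operatorname{int}\Big(\frac{f_t-\langle x_t,\theta_t\rangle}{\sqrt{\tau\ell_t}}\Big).$$
Let $\theta_t^+=\theta_t+b_t\sqrt{\tau/\ell_t}\,A_t^{-1}x_t$ and $g_t=\langle x_t,\theta_t^+\rangle-f_t$. Then $g_t=\bar z_t+o_t(\tau,b)-f_t$ and $|g_t|\le\sqrt{\tau\ell_t}$. It remains to bound $b$.

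Put $\Phi_t=\|\theta_t-\theta^*\|_{A_t}^2$, where $\|v\|_A^2=v^\top Av$. Then $\Phi_1\le1$. Expanding the square and using the rounding inequality gives
$$\|\theta_t^+-\theta^*\|_{A_t}^2\le\Phi_t-\tau b_t^2.$$
Also $\theta_{t+1}=\theta_t^++\omega_t(\xi_t-g_t)A_{t+1}^{-1}x_t$. Let $\lambda_t=\omega_tx_t^\top A_{t+1}^{-1}x_t=\omega_t\ell_t/(1+\omega_t\ell_t)$. A second expansion gives
$$\Phi_{t+1}\le\Phi_t-\tau b_t^2+\omega_t(1-\lambda_t)(2g_t\xi_t-g_t^2)+\omega_t\lambda_t\xi_t^2.$$

Both $g_t$ and $\omega_t(1-\lambda_t)\in[0,1]$ are determined before $\xi_t$. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_t\omega_t(1-\lambda_t)(2g_t\xi_t-g_t^2)\Big)\le1,$$
and this sum is at most $2\ln(1/\delta)$ with probability $1-\delta$. By (1), $\sum_t\lambda_t\xi_t^2\le\kappa dY^2$ with probability $1-\delta$. Summing over $t$ yields $\tau\|b\|_1\le\tau\sum_tb_t^2\le\beta$. ∎

Suppose now that there are $O(\log T)$ references. Some rounds, forming a set $\mathcal T$, are predictably assigned to one reference each. For $t\in\mathcal T$, let $\ell_t$ and $\bar z_t$ refer to the assigned reference, and let $z_t$ and $\epsilon_t\ge0$ be predictable.

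**Lemma 3.** *There is a prediction rule with the following property, outside an event of probability $\tilde O(\delta)$. If $|z_t-\bar z_t|\le\epsilon_t$ for all $t\in\mathcal T$, then:*

*(a) $\sum_{t\in I}p_tr_t=\tilde O(d_I)$ for every $I\subseteq[T]$;*

*(b) $\sum_{t\in\mathcal T:\ r_t>64\epsilon_t^2}\ p_tr_t^2/\ell_t=\tilde O(d)$.*

*Proof.* We apply Lemma 1 to two families of experts. All interval endpoints are clipped to $[-1,1]$, which preserves validity and does not increase length.

A *subspace expert* is specified by $k\in[d]$, rounds $s_1<\dots<s_k$, and coefficients $c_1,\dots,c_k\in\frac1{dT}\mathbb Z\cap[-C,C]$. In round $t$ it applies Gram–Schmidt to the $x_{s_i}$ with $s_i\le t$. This gives vectors $v_i$, where a dependent input gives $v_i=0$. If $x_t$ lies in their span, the expert announces $\sum_ic_i\langle v_i,x_t\rangle\pm1/T$. Otherwise it announces $[-1,1]$. Its prior is $\frac12(6CdT^2)^{-k}$, and these priors sum to at most $1/2$.

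A *correction expert* is specified by a reference, a power of two $\tau\in[1,\beta]$, and $b\in\mathbb Z^T$ with $\|b\|_1\le\beta/\tau$. On rounds assigned to its reference it announces
$$z_t+o_t(\tau,b)\pm\big(\sqrt{\tau\ell_t}+\epsilon_t\big).$$
Elsewhere it announces $[-1,1]$. Divide prior mass $1/2$ equally among the pairs (reference, $\tau$), and then equally among the at most $(2T+1)^{\beta/\tau}$ vectors $b$. This gives $\ln(1/(\pi^e\delta))=\tilde O(d/\tau)$.

For $t\notin\mathcal T$, predict $a_t$. For $t\in\mathcal T$, predict the projection of $a_t$ onto $z_t\pm(\sqrt{2\beta\ell_t}+\epsilon_t)$.

Assume the conclusion of Lemma 1. Assume also the conclusion of Lemma 2 for every reference, at every $\tau$ above and at $\tau=2\beta$. The last case forces $b=0$, so the projection interval contains $f_t$. Therefore $r_t\le(a_t-f_t)^2$ in all rounds.

For (a), let the $s_i$ be the $d_I$ rounds of $I$ at which the span of its examples grows. Let $c_i$ be $\langle v_i,\theta^*\rangle$ rounded toward zero to the grid. This expert is valid, and its intervals on $I$ have length at most $2/T$. Thus $r_t\le2\operatorname{dist}(a_t,K_t^e)^2+8/T^2$ on $I$, and Lemma 1 gives (a).

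For (b), consider rounds with $\sqrt{r_t}>8\epsilon_t$. The projection ensures $\sqrt{r_t}\le2\sqrt{2\beta\ell_t}+2\epsilon_t$, so $r_t\le15\beta\ell_t$. Rounds with $r_t\le64\ell_t$ contribute $\tilde O(d)$, by (a) with $I=[T]$.

Group the other rounds by their reference and by the power of two $\tau\in[1,\beta]$ satisfying
$$64\tau\ell_t<r_t\le128\tau\ell_t.$$
For each group, Lemma 2 supplies a valid correction expert. On that group its intervals have length at most $2\sqrt{\tau\ell_t}+2\epsilon_t\le\sqrt{r_t}/2$, so their distance from $a_t$ is at least $\sqrt{r_t}/2$. Lemma 1 gives $\sum p_tr_t=\tilde O(d/\tau)$ over the group. Multiplying by $r_t/\ell_t\le128\tau$ and summing over the $\tilde O(1)$ groups proves (b). ∎

### A.2 Proof of Theorem 1

In Algorithm 1, let $\mathcal T=\{t:j_t\ge1\}$ and assign $t\in\mathcal T$ to reference $j_t$. By the definition of the level,
$$\ell_t\le p_t^2/\alpha\qquad(t\in\mathcal T). \tag{2}$$
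All levels and weights are functions of the examples alone.

**Lemma 4.** *Every $I\subseteq[T]$ satisfies $\sum_{t\in I}p_t=\tilde O(\sqrt{\alpha d_I|I|})$.*

*Proof.* A round of level $j<j_*$ has $\ell_t^{j+1}>p_t^2/(4\alpha)$. Since $p_t\le\min\{1,\alpha\}$,
$$1\ge\omega_t^{j+1}\ell_t^{j+1}=\min\{\ell_t^{j+1},p_t\}\ge p_t^2/(4\alpha).$$
By (1), the rounds of $I$ at this level have $\sum p_t^2\le4\alpha\kappa d_I$. Those at level $j_*$ have $\sum p_t^2\le T\mu_{j_*}^2\le\alpha$. Sum over levels and apply Cauchy–Schwarz. ∎

The next lemma answers adaptive linear questions about a fixed vector. Let $h=\lceil2\log_2T\rceil$ and $\Lambda=\ln(4T/\delta)$.

**Lemma 5.** *Fix $G\in\mathbb R^d$. Let $(Z_i,\mathcal E_i)$, $i\in[h]$, be independent pairs consisting of a random vector and an event. Suppose that $\mathbb P(\mathcal E_i)\ge1-\delta$, that $\|Z_1\|\le T\sigma$, and that*
$$\mathbb E\big[e^{\langle v,Z_i-G\rangle}\mathbf 1_{\mathcal E_i}\big]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v. \tag{3}$$
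*Put $w=\sigma\sqrt{28\Lambda}$. There is a procedure, deterministic given the $Z_i$, that answers up to $T$ unit vectors $v_t$, each a fixed function of the earlier answers. With probability $1-9h\delta$, every answer is within $(h+1)w$ of $\langle v_t,G\rangle$.*

*Proof.* Put $Z_0=0$, $Z_{h+1}=G$ and $\Delta_i=Z_{i+1}-Z_i$. For $0\le i\le h$ keep a vector $u_i$, initially zero. On receiving $v_t$, set
$$b_t^i=\operatorname{int}\big(\langle v_t,\Delta_i-u_i\rangle/w\big),\qquad u_i\leftarrow u_i+wb_t^iv_t.$$
Answer $\langle v_t,u_0+\dots+u_{h-1}\rangle$. The vector $u_h$ appears only in the analysis. After the update, $|\langle v_t,\Delta_i-u_i\rangle|\le w$ for every $i$. As $\sum_i\Delta_i=G$, it suffices to prove $b^h=0$.

Let $m_i=\|b^i\|_1$. Each update decreases $\|\Delta_i-u_i\|^2$ by at least $w^2|b_t^i|$, so the final vectors satisfy
$$2\langle\Delta_i,u_i\rangle\ge\|u_i\|^2+w^2m_i. \tag{4}$$
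In particular, $m_0\le\|Z_1\|^2/w^2<T^2\le2^h$.

Put $\zeta_i=Z_i-G$. For fixed $u$ and $s>0$, apply (3) with $v=u/(2\sigma^2)$ to obtain
$$\mathbb P\big(\mathcal E_i\text{ and }2\langle\zeta_i,u\rangle>\|u\|^2/2+4\sigma^2s\big)\le e^{-s}. \tag{5}$$

Fix $i\in[h]$ and condition on the other pairs. The vector $Z_i$ affects the interaction only through $b^{i-1}$ and $b^i$. For any $b',b''\in\mathbb Z^T$, run the interaction with these two sequences forced to equal $b'$ and $b''$. The resulting final vectors $u',u''$ in positions $i-1,i$ do not depend on $(Z_i,\mathcal E_i)$. When $(b',b'')$ is the actual pair of sequences, they equal $u_{i-1},u_i$.

Apply (5) to $u'$ and to $-u''$ with $s=\Lambda(\|b'\|_1+\|b''\|_1+1)$. At most $(2T)^m$ integer vectors have $\ell_1$-norm $m$, so $\sum_be^{-\Lambda\|b\|_1}\le2$. The union bound over $b',b''$ therefore costs at most $8\delta$. Adding $\mathbb P(\mathcal E_i^c)$ and summing over $i$, we find that with probability $1-9h\delta$, for all $i\in[h]$,
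$$\max\Big\{2\langle\zeta_i,u_{i-1}\rangle-\tfrac12\|u_{i-1}\|^2,\ -2\langle\zeta_i,u_i\rangle-\tfrac12\|u_i\|^2\Big\}\le4\sigma^2\Lambda(m_{i-1}+m_i+1).$$

For $i\in[h]$ we have $\Delta_i=\zeta_{i+1}-\zeta_i$, with $\zeta_{h+1}=0$. Substituting in (4) and setting $m_{h+1}=0$ gives
$$5m_i\le m_{i-1}+m_{i+1}+2.$$
If $m_i\ge\max\{1,m_{i+1}\}$, this implies $m_{i-1}\ge2m_i$. So $m_h\ge1$ would force $m_0\ge2^h$, a contradiction. ∎

**Lemma 6.** *Against an adaptive adversary, $O(\log^3T)$ coins of bias $p_t$ per round suffice to compute predictable $z_t$ and $\epsilon_t$ with $\epsilon_t^2=\tilde O(p_t/\alpha)$ such that, with probability $1-\tilde O(T\delta)$,*
$$|z_t-\bar z_t|\le\epsilon_t\qquad\text{for all }t\in\mathcal T.$$

*Proof.* *Construction.* Fix a reference $j$ and a dyadic window $W=(a2^l,(a+1)2^l]\subseteq[T]$. For each $i\in[h]$ and each $s\in W$ with $j_s\le j$, toss a separate coin $q_s^i$ of bias $p_s$. The sums below range over these $s$, all of which have $p_s\ge\mu_j$.

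When $W$ ends, let $A$ be the current matrix of reference $j$. Put $\tilde x_s=A^{-1/2}x_s$, and let $\tilde y_s$ be $y_s$ clipped to $[-Y,Y]$. Define
$$G_W=\sum_s\omega_s^j\tilde y_s\tilde x_s,\qquad Z_i=\sum_s\frac{q_s^i}{p_s}\omega_s^j\tilde y_s\tilde x_s.$$
Start the procedure of Lemma 5 on these $Z_i$, with $\sigma^2=2Y^2(\Gamma+1)/\mu_j$ and $\Gamma=8+\ln(d/\delta)$.

In a round $t$ of level $j$, split $[t-1]$ into at most $1+\log_2T$ dyadic windows. If no label is clipped, then
$$\bar z_t=\sum_W\langle v_W,G_W\rangle,\qquad v_W=A^{1/2}(A_t^j)^{-1}x_t,$$
where $A$ is the matrix belonging to $W$. Since $A\preceq A_t^j$, we have $\|v_W\|^2\le\ell_t$. Submit $v_W/\|v_W\|$ to each window's procedure, multiply the answer by $\|v_W\|$, and let $z_t$ be the sum. Set
$$\epsilon_t=(1+\log_2T)(h+1)w\sqrt{\ell_t}.$$
By (2), $\epsilon_t^2=\tilde O(\ell_t/p_t)=\tilde O(p_t/\alpha)$. It remains to check the hypotheses of Lemma 5.

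*Independence.* Generate all coins by thresholding independent uniform variables. Fix $(j,W)$, and condition on all randomness except the uniforms belonging to this pair. Until $W$ ends, these uniforms affect only which labels are requested. The adversary does not see the requests, and the other components use only their own coins. Hence the data in $W$, and with them $G_W$, are fixed by the conditioning.

After $W$ ends, these uniforms affect the run only through this procedure's answers. So each vector submitted to it is a fixed function of its earlier answers.

*Tails.* The weights ensure $\omega_s^j\|\tilde x_s\|^2\le\omega_s^j\ell_s^j\le p_s$. This gives $\|Z_1\|\le TY/\sqrt{\mu_j}\le T\sigma$. Let
$$\mathcal E_i=\Big\{\sum_s\frac{q_s^i}{p_s}\omega_s^j\tilde x_s\tilde x_s^\top\preceq\Gamma\,\mathrm{Id}\Big\}.$$
The summands are independent and positive semidefinite, each has norm at most one, and their expected sum is at most $\mathrm{Id}$. For such a sum, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\lambda_{\max}\ge\Gamma)\le d(e/\Gamma)^\Gamma$. This is at most $\delta$.

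For (3) we use self-normalization in the manner of Bercu and Touati (2008). Every real $g$ satisfies $e^{g-g^2}\le1+g+g^2$. Thus, for $q\sim\mathrm{Bernoulli}(p)$,
$$\mathbb E e^{(q-p)g-(q+p)g^2}\le\exp\big(p(e^{g-g^2}-1-g-g^2)\big)\le1.$$
Take $g_s=\omega_s^j\tilde y_s\langle v,\tilde x_s\rangle/p_s$, so that $\langle v,Z_i-G_W\rangle=\sum_s(q_s^i-p_s)g_s$. On $\mathcal E_i$,
$$\sum_s(q_s^i+p_s)g_s^2\le\frac{Y^2}{\mu_j}\sum_s\Big(\frac{q_s^i}{p_s}+1\Big)\omega_s^j\langle v,\tilde x_s\rangle^2\le\frac{\sigma^2\|v\|^2}2.$$
Multiplying the scalar inequalities over $s$ proves (3). A union bound over the at most $2Tj_*$ pairs $(j,W)$, and over the event that a label is clipped, completes the proof. ∎

*Proof of Theorem 1.* The conditional query probability in round $t$ is $\tilde O(p_t)$, and membership in a domain is decided before the coins are tossed. So the first claim follows from Lemma 4.

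For the second, assume the conclusions of Lemmas 3 and 6. Fix $I$, write $k=d_I$ and $n=|I|$, and split $I$ into three parts.

Rounds of level zero have $p_t=\min\{1,\alpha\}$. By Lemma 3(a) and $r_t\le4$, their regret is at most
$$\min\big\{4n,\ \tilde O(k/\min\{1,\alpha\})\big\}=\tilde O\big(k+\sqrt{kn/\alpha}\big). \tag{6}$$

Rounds in $\mathcal T$ with $r_t\le64\epsilon_t^2$ contribute $\tilde O(\sum_{t\in I}p_t/\alpha)$. By Lemma 4 this is $\tilde O(\sqrt{kn/\alpha})$.

On the remaining rounds, Lemma 3(b) and (2) give $\sum r_t^2/p_t=\tilde O(d/\alpha)$. By Cauchy–Schwarz and Lemma 3(a),
$$\sum r_t^{3/2}\le\Big(\sum p_tr_t\Big)^{1/2}\Big(\sum r_t^2/p_t\Big)^{1/2}=\tilde O\big(\sqrt{kd/\alpha}\big).$$
Hölder's inequality yields $\sum r_t\le n^{1/3}(\sum r_t^{3/2})^{2/3}=\tilde O((kdn/\alpha)^{1/3})$. ∎

### A.3 Proof of Theorem 3

Use one reference, with $\omega_t=q_t=q'_t$ and $p_t=\min\{1,\alpha,\alpha\ell_t\}$. The learner can compute $\bar z_t$, so we assign every round to this reference and take $z_t=\bar z_t$ and $\epsilon_t=0$. Nothing in Appendix A.1 requires past queries to be hidden.

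For a $(k,n)$-domain $I$, (1) gives
$$\mathbb E\sum_{t\in I}p_t^2\le\alpha\,\mathbb E\sum_{t\in I}p_t\min\{1,\ell_t\}=\alpha\,\mathbb E\sum_{t\in I}\min\{1,q_t\ell_t\}\le\alpha\kappa k.$$
The query bound follows by Cauchy–Schwarz.

The regret on rounds with $p_t=\min\{1,\alpha\}$ is bounded as in (6). All other rounds have $p_t=\alpha\ell_t$, so Lemma 3(b) gives $\sum r_t^2=\tilde O(d/\alpha)$ over them. By Cauchy–Schwarz, they contribute $\tilde O(\sqrt{d|I|/\alpha})$ to $R_I$. ∎

## B Proofs for lower bounds

### B.1 Proofs of Theorems 2 and 4

We first build an *episode* that is hard on a one-dimensional domain. Fix integers $D,J,L\ge1$ and a real $B_0>0$. Put $N_0=(J-1)L$ in the adaptive case and $N_0=B_0$ in the query-aware case. Set
$$\rho=\frac1{1600}\min\Big\{1,\frac J{B_0},\frac{D^2}{N_0}\Big\},\qquad\gamma^2=\frac\rho D.$$

Independently draw a target $\theta\sim N(0,\gamma^2\mathrm{Id}_D)$, a uniform index $j\in[J]$, and a fair bit $\chi$. The episode consists of $J$ blocks of $L$ rounds, and each block repeats one unit vector. The noise is standard Gaussian. The vectors are independent and uniform on the sphere, except in block $j$ when $\chi=1$.

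In that case, let $S$ be the set of all rounds before block $j$ (adaptive case) or of the queried ones (query-aware case). Define
$$\Sigma=\Big(\mathrm{Id}+\gamma^2\sum_{s\in S}x_sx_s^\top\Big)^{-1},\qquad\bar\theta=\gamma^2\Sigma\sum_{s\in S}y_sx_s.$$
Block $j$ repeats the unit vector in direction $\Sigma^{-1/2}(\theta-\bar\theta)$, or any unit vector if this is zero. Each type of adversary can compute its version of this vector.

**Lemma 7.** *For every learner, with probability at least $1/16$, we have $\|\theta\|\le1$ and at least one of the following:*

1. *the learner makes more than $B_0$ queries in the episode;*
2. *its regret on block $j$ is at least $\rho L/25600$.*

*Proof.* Modify the learner to suppress any query that would take its count above $B_0$. The two runs agree unless the original makes more than $B_0$ queries. It therefore suffices to treat a learner that never exceeds $B_0$. For such a learner, $|S|\le N_0$.

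*Coupling the two cases.* Let $\mathcal G$ consist of $j$, the learner's seed, the examples before block $j$, the set $S$, and the labels in $S$. It determines the learner's state at the start of block $j$, and its joint law with $\theta$ does not depend on $\chi$. The earlier examples are independent of $\theta$, and query decisions depend only on observed data. Bayes' rule therefore gives
$$\theta\mid\mathcal G\sim N(\bar\theta,\gamma^2\Sigma).$$

Draw $(\mathcal G,\theta_0)$ from the law of $(\mathcal G,\theta)$. Draw an independent $g\sim N(0,\mathrm{Id}_D)$, and put
$$x=g/\|g\|,\qquad\theta_1=\bar\theta+\gamma\Sigma^{1/2}g.$$
For each value of $\chi$, the triple $(\mathcal G,x,\theta_\chi)$ has the joint law of the history, the example in block $j$, and the target. The two cases thus share the same history and example. Within the block they differ only in the label mean $\phi_\chi=\langle x,\theta_\chi\rangle$.

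Given $(\mathcal G,\theta_0,g)$, let $P_\chi$ be the law of the learner's observations in block $j$ in case $\chi$. Let $\nu$ be its expected number of queries there under $P_0$. When $\chi=0$ the whole run is independent of $j$, so $\mathbb E\nu\le B_0/J$.

*A good event.* Each of the following five conditions fails with probability at most $1/20$:
$$\|\theta_0\|^2\le20\rho,\quad\|\theta_1\|^2\le20\rho,\quad\nu\le\frac{20B_0}J,\quad x^\top\Sigma^{-1}x\le2,\quad\|g\|^2\ge\frac D{1600}.$$
The first three bounds follow from Markov's inequality. So does the fourth, because $x$ is uniform and independent of $\mathcal G$, which gives
$$\mathbb E[x^\top\Sigma^{-1}x-1]=\gamma^2\,\mathbb E|S|/D\le\rho N_0/D^2\le1/1600.$$
The fifth follows from the chi-squared bound $\mathbb P(\|g\|^2\le\varepsilon D)\le(e\varepsilon)^{D/2}$.

By symmetry, $\langle x,\theta_0-\bar\theta\rangle\le0$ with probability $1/2$. So all six conditions hold together with probability at least $1/4$. On this event, Jensen's inequality gives $x^\top\Sigma^{1/2}x\ge(x^\top\Sigma^{-1}x)^{-1/2}\ge1/2$. Consequently
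$$\phi_1-\phi_0\ge\gamma\|g\|\,x^\top\Sigma^{1/2}x\ge\frac{\sqrt\rho}{80},\qquad(\phi_1-\phi_0)^2\le80\rho.$$
Both targets also have norm at most one.

*Testing.* On the good event, the chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_1)=\frac\nu2(\phi_1-\phi_0)^2\le\frac{800\rho B_0}J\le\frac12.$$
By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $1/2$.

Let $F_\chi$ be the event that $\sum_t(\hat y_t-\phi_\chi)^2\ge L(\phi_1-\phi_0)^2/4$, where the sum is over block $j$. Every $y$ satisfies $(y-\phi_0)^2+(y-\phi_1)^2\ge(\phi_1-\phi_0)^2/2$, so every sequence of predictions lies in $F_0\cup F_1$. Hence $P_0(F_0)+P_1(F_1)\ge1/2$.

Averaging over $\chi$, the regret is at least $\rho L/25600$ with conditional probability at least $1/4$. Multiplying by the probability of the good event proves the lemma. ∎

*Proof of Theorems 2 and 4.* Take
$$D=\lfloor d/k\rfloor,\qquad L=\lfloor n/k\rfloor,\qquad J=\lfloor T/n\rfloor,\qquad B_0=32B/k.$$
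Run $k$ episodes in succession on disjoint sets of $D$ coordinates, with independent random choices. In each episode, draw the target conditioned on having norm at most one. Since $kJL\le T$, the episodes fit within the horizon. Show the zero vector in any remaining rounds.

Then $\|\theta^*\|\le\sqrt k$ and $|f_t|\le1$, so the adversary is legal. The union $I$ of the $k$ selected blocks is a $(k,n)$-domain.

Apply Lemma 7 to each episode, treating the earlier episodes as part of the learner's seed. The event in the lemma includes $\|\theta\|\le1$, so the conditioning can only raise its probability. The expected number of episodes with more than $B_0$ queries is at most $B/B_0=k/32$. Thus in expectation at least $k/16-k/32=k/32$ episodes satisfy the second alternative, and
$$\mathbb ER_I\ge\frac k{32}\cdot\frac{\rho L}{25600}.$$

Put $N=T-n$ in the adaptive case and $N=B$ in the query-aware case. In both cases $N_0\le32N/k$. Therefore
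$$kL\ge\frac n2,\qquad\frac J{B_0}\ge\frac{kT}{64nB},\qquad\frac{D^2}{N_0}\ge\frac{d^2}{128kN}.$$
It follows that
$$\mathbb ER_I\ge c\min\Big\{n,\frac{kT}B,\frac{nd^2}{kN}\Big\}.$$
Finally, fix the targets, indices, bits and uniform vectors at values for which the conditional expectation is at least this large. This makes $\theta^*$ and $I$ nonrandom. ∎

### B.2 Proofs of Corollaries 1 and 2

*Upper bounds.* Use Theorem 1 or Theorem 3 with $\delta=1/T$, dividing $\alpha$ by a polylogarithmic factor so that the learner is $\alpha$-frugal. Since $R_I\le4n$ always, the failure event adds at most $4$ to the expected regret. The same inequality gives the cap at $n$.

*Lower bounds.* First restrict the examples to $\mathbb R^k$ and consider the first $n$ rounds. There an $\alpha$-frugal learner makes at most $B=\min\{n,\sqrt{\alpha kn}\}$ queries in expectation. Theorem 2 with horizon $n$ gives
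$$\mathcal R_{\rm qa}\ge\mathcal R_{\rm ad}\ge c\min\big\{n,\max\{k,\sqrt{kn/\alpha}\}\big\}. \tag{7}$$

For the other terms we use all $d$ coordinates and the first $T'$ rounds, where $n\le T'\le T$. The expected number of queries in these rounds is at most $B=\sqrt{\alpha dT'}$.

For Corollary 1, put $u=(kdn/\alpha)^{1/3}$. By (7), we may assume $u\ge k$ and $u\ge\sqrt{kn/\alpha}=\sqrt{u^3/d}$. Then $k\le u\le d$, so $T'=\lfloor nd^2/(ku)\rfloor$ lies in $[n,T]$. For this choice,
$$\frac{kT'}B\ge\sqrt{\frac{kdn}{2\alpha u}}=\frac u{\sqrt2},\qquad\frac{nd^2}{k(T'-n)}\ge u.$$
Theorem 2 gives $\mathcal R_{\rm ad}=\Omega(\min\{n,u\})$.

For Corollary 2, take $T'=\lfloor nd^2/k^2\rfloor\in[n,T]$. Then
$$\frac{kT'}B\ge\sqrt{\frac{dn}{2\alpha}},\qquad\frac{nd^2}{kB}\ge\sqrt{\frac{dn}\alpha}.$$
Theorem 4 gives $\mathcal R_{\rm qa}=\Omega(\min\{n,\sqrt{dn/\alpha}\})$. Combining each of these bounds with (7) completes the proofs. ∎
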